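# THE PRICE OF ROBUSTNESS IN PRIVATE OVERPARAMETERIZED LINEAR REGRESSION, FOR EVERY SPECTRUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Differentially private linear regression admits risk bounds that depend on the covariance eigenvalues $\lambda_i$ and not on the dimension $d$. We show that the dimension returns once test points may be perturbed, and we determine its cost. Take $N$ private examples, $M$ unlabeled public examples, a constant privacy budget, a ground truth of at most unit norm, and perturbations of length $\rho$. Until it reaches the trivial level $\lambda_1$, the minimax robust risk is of the order of the ordinary minimax risk plus

$$\rho^2+\min\Big\{\frac{\rho}{N}\Big(d\sum_{i>N}\lambda_i\Big)^{1/2},\ \Big(\frac1M\sum_{i>M}\lambda_i(\lambda_i+\rho^2)\Big)^{1/2}\Big\}.$$

This holds for every spectrum and every $\rho^2\ge\sum_i\lambda_i/d$, up to rescaling $N$ polylogarithmically and $M$ by a constant. The lower bound covers arbitrary nonlinear predictors. The upper bound is an efficient conversion of any private learner into a robust one. When $\lambda_i=i^{-r}$, constant robust accuracy takes $\widetilde\Theta(d^{1/(r+1)})$ private examples. A constant number suffices if one gives up privacy, gives up robustness, or has a constant number of unlabeled public points.

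## 1 INTRODUCTION

Differential privacy (DP) (Dwork et al., 2006) is usually obtained by adding noise to every parameter, so one expects large models to pay heavily for it. For linear models this expectation fails. Our starting point, *Private Overparameterized Linear Regression without Suffering in High Dimensions* (Anonymous), gives an algorithm, DP-FTRL-$\Sigma$, whose excess risk is governed by the covariance spectrum. It also lowers that risk by shaping the noise with unlabeled public data. The dimension disappears because most of the noise lands in directions that test points barely visit.

The noise is nevertheless in the model. Its length grows like $\sqrt d$, so a small change of the input can move the prediction a long way. For a predictor $f:\mathbb R^d\to\mathbb R$ and ground truth $w^*$, we measure this by the robust risk

$$\mathcal E_\rho(f)=\mathbb E_x\sup_{\|u\|\le\rho}\big(f(x+u)-\langle w^*,x\rangle\big)^2. \tag{1.1}$$

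At $\rho=0$ this is the excess risk for squared loss. The fragility might be a defect of particular algorithms, which leads to our question.

**Must every accurate private predictor become fragile as the dimension grows? If so, at what rate, and how much public data prevents it?**

There are three obstacles to an answer. First, the predictor need not be linear. Its best linear approximation depends on the unknown covariance, so lower bounds for estimating a vector do not transfer by post-processing. Second, data of exactly low rank incur no dependence on $d$ (Singhal & Steinke, 2021), so both bounds must track how fast the spectrum decays. Third, the learner may use the public data without restriction.

**Contributions.**

- We prove matching upper and lower bounds on the price of robustness for every spectrum and every amount of public data, at a constant privacy budget (Theorems 4.2 and 4.3).
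- We derive the lower bound from an inequality that holds on each individual dataset (Theorem 4.7). It bounds how much a rotation-equivariant private learner can distinguish two inputs of equal norm.
- For $\lambda_i=i^{-r}$ we obtain the complete rate (Corollary 4.5):
$$N^{-r/(r+1)}+\rho^2+\min\big\{\rho\sqrt{d/N^{r+1}},\,(M+1)^{-r}\big\}.$$
A second argument gives the sharp dependence of the last term on the budget $\epsilon$ (Theorem 4.6).

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\|w\|_A^2=w^\top Aw$. The letters $c,C$ denote small and large absolute constants that may change between occurrences. For polynomial spectra they may depend on $r$. The notation $\widetilde O,\widetilde\Theta$ hides powers of $\log(N/\delta)$. Sample sizes are rounded down.

### 1.1 ADDITIONAL RELATED WORK

Dimension-free private prediction goes back to Jain & Thakurta (2014) and Song et al. (2021). Bombari & Mondelli (2024) obtain it for random features. These results concern unperturbed inputs.

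The closest result on robustness is due to Ghazi et al. (2021). They show that learning halfspaces both privately and robustly is harder than meeting either requirement alone. Their bounds are worst-case over distributions and do not capture spectral decay. Tursynbek et al. (2020) observe the tension in neural networks. Without privacy, Ribeiro & Schön (2022) study adversarial risk in overparameterized regression, and Carmon et al. (2019) gain robustness by pseudo-labeling unlabeled data. We borrow that idea. Restricting a private model to a publicly estimated subspace is also an established technique (Zhou et al., 2021; Ullah et al., 2024).

The closest lower bound technique is that of Gaucher et al. (2026). They prove error $\Omega(\sqrt{dk}/n)$ for private mean estimation when the covariance is an unknown rank-$k$ projection and $n\log n\lesssim k$. We share their observation that unseen directions are interchangeable. Theorem 4.6 builds on fingerprinting and score attacks (Bun et al., 2014; Cai et al., 2023).

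Our algorithm adapts the filters of Brown et al. (2023; 2024) and propose-test-release (Dwork & Lei, 2009). Their least squares method needs more examples than dimensions, so we prove the regularized version in full.

## 2 PROBLEM SETTING AND PRELIMINARIES

Fix $\lambda_1\ge\dots\ge\lambda_d>0$, $B>0$ and $\sigma\ge0$, all known to the learner. Put $\lambda_i=0$ for $i>d$.

**Assumption 2.1.** We have $x\sim\mathcal N(0,H)$ and $y=\langle w^*,x\rangle+\zeta$, with $\zeta\sim\mathcal N(0,\sigma^2)$ independent of $x$. The pair $(H,w^*)$ is unknown, $\|w^*\|\le B$, and the $i$-th largest eigenvalue of $H$ is at most $\lambda_i$.

A learner receives $N$ independent private pairs and $M$ independent public feature vectors. It returns any function $f$, subject to the usual measurability conventions.

**Definition 2.2.** Two laws are $(\epsilon,\delta)$-close if $P(A)\le e^\epsilon P'(A)+\delta$ for all events $A$, and likewise with $P,P'$ exchanged. A learner is $(\epsilon,\delta)$-DP if, for every fixed public sample, replacing one private record gives $(\epsilon,\delta)$-close output laws.

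Unless stated otherwise, $0<\epsilon\le1$ and $0<\delta\le\epsilon^2/(4N)$.

**Definition 2.3.** The minimax risk $\mathcal R_\rho(N,M)$ is the infimum of all $\alpha$ such that some $(\epsilon,\delta)$-DP learner has $\mathcal E_\rho(f)\le\alpha$ with probability at least $0.9$ on every instance of Assumption 2.1.

For a linear predictor,

$$\mathcal E_\rho(w)\le2\|w-w^*\|_H^2+2\rho^2\|w\|^2. \tag{2.1}$$

Let $T_j=\sum_{i>j}\lambda_i$ and $d_\lambda=\sum_i\lambda_i/(\lambda_i+\lambda)$. For real $j\ge1$ define

$$\mathsf{priv}(j)=\frac{\rho\sqrt{d\,T_j}}{j},\qquad \mathsf{pub}(j)=\Big(\frac1j\sum_{i>j}\lambda_i(\lambda_i+\rho^2)\Big)^{1/2}.$$

Both are nonincreasing. We set them to $\infty$ for $j<1$.

**Lemma 2.4** (Known tools).

(a) (Balle et al., 2018) Running a $(1,\delta)$-DP algorithm on a fraction $p$ of the records, drawn without replacement, is $(\log(1+p(e-1)),p\delta)$-DP.

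(b) (Koltchinskii & Lounici, 2017) If $\|\Sigma\|\le1$ and $n\ge C(1+\operatorname{tr}\Sigma)$, the second moment matrix $\widehat\Sigma$ of $n$ draws from $\mathcal N(0,\Sigma)$ satisfies $\|\widehat\Sigma-\Sigma\|\le1/2$ with probability $0.999$. By a change of variables, for any $\Sigma$ and $\gamma>0$, the condition $n\ge C(1+\operatorname{tr}[\Sigma(\Sigma+\gamma\mathbf I)^{-1}])$ gives $\widehat\Sigma+\gamma\mathbf I\succeq\frac12(\Sigma+\gamma\mathbf I)$ with that probability.

(c) (Laurent & Massart, 2000) If $z\sim\mathcal N(0,\Sigma)$, then $\|z\|^2\le2\operatorname{tr}\Sigma+3t\|\Sigma\|$ with probability at least $1-e^{-t}$.

(d) (Nelson, 1973) Let $x,z$ be independent draws from $\mathcal N(0,H)$ and let $k\ge2$. Then $\varphi(x)=\mathbb E_z\chi(x/\sqrt k+\sqrt{1-1/k}\,z)$ satisfies $\|\varphi\|_{L^k}\le\|\chi\|_{L^2}$.

## 3 PRIVATE AND ROBUST OVER-PARAMETERIZED LINEAR REGRESSION

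Our method first trains any accurate private predictor. It then fits a linear model of small norm to that predictor on fresh features.

### 3.1 DIFFERENTIALLY PRIVATE ALGORITHM

Let $k=\lceil C\log(N/\delta)\rceil$ and $q=C_0k^5$, with $C_0$ a large constant. Given $n\le N$ records, parameters $\lambda\ge\mu>0$, and $I\subseteq[n]$, put

$$A_I=n\mu\mathbf I+\sum_{i\in I}x_ix_i^\top,\qquad K_I=n\lambda\mathbf I+\sum_{i\in I}x_ix_i^\top,\qquad w_I=K_I^{-1}\sum_{i\in I}y_ix_i.$$

Within $I$, record $i$ has *leverage* $x_i^\top A_I^{-1}x_i$ and *residual* $|y_i-\langle w_I,x_i\rangle|$.

> **Algorithm 1: Ridge regression with privately shaped noise**
>
> **Input:** $n$ records, $\lambda\ge\mu>0$, residual threshold $R>0$.
> 1. Compute a score $s\in\{0,\dots,k\}$ and, if $s<k$, a set $I$, by Algorithm 2.
> 2. Draw $Z\in[0,k]$ with density proportional to $e^{-|z-k/2|/2}$. If $s+Z\ge k$, output $0$.
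> 3. Otherwise draw $\xi\sim\mathcal N(0,A_I)$ and output $\widehat w=w_I+RK_I^{-1}\xi$.

**Filtering.** Algorithm 2 (Appendix A) deletes records with large leverage or residual. The score reflects how many deletions were needed. On typical Gaussian data it is zero.

**Conversion.** Algorithm 3 (Appendix A) labels fresh features using the first predictor. With private features it calls Algorithm 1. With public features it fits a model inside their span. Apart from running the first learner, it needs polynomially many arithmetic operations and evaluations of the predictor.

### 3.2 DESIGN OF THE NOISE COVARIANCE

As in DP-FTRL-$\Sigma$, the noise covariance is a sample covariance plus a multiple of the identity. Here the sample covariance comes from the private data and is never released. Moreover, the isotropic level $\mu$ may be far below the ridge level $\lambda$. Only the isotropic part contributes a factor $d$ to $\|\widehat w\|^2$, so we lower $\mu$ until the leverages reach $1/\mathrm{polylog}$. This gives $\mu=T_m/m$ with $m=n/\mathrm{polylog}$.

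## 4 MAIN RESULTS

**Theorem 4.1** (Privacy guarantee). Algorithm 1 is $(1,\delta)$-DP and Algorithm 3 is $(\epsilon,\delta)$-DP, on all inputs.

**Theorem 4.2** (Utility guarantee for every spectrum). Let $m=c\,\epsilon N/\log^7(N/\delta)$. If $d\rho^2\ge T_0$, then

$$\mathcal R_\rho(N,M)\le C\,\mathcal R_0\big(\tfrac N4,\tfrac M4\big)+CB^2\min\Big\{\lambda_1,\ \rho^2+\min\{\mathsf{priv}(m),\mathsf{pub}(cM)\}\Big\}.$$

For smaller $\rho>0$ the bound holds with $CB^2T_m/m$ added.

**Theorem 4.3** (Matching lower bound). For every spectrum, every $\rho>0$, and all $N\ge1$, $M\ge0$,

$$\mathcal R_\rho(N,M)\ge c\,\mathcal R_0(N,M)+cB^2\min\Big\{\lambda_1,\ \rho^2+\min\{\epsilon^{-1}\mathsf{priv}(CN),\mathsf{pub}(CM)\}\Big\}.$$

The second term remains a lower bound even if the public points are labeled.

For constant $\epsilon$, the two theorems differ only by constants and a rescaling of the sample sizes. Hence the better of two separate strategies is optimal: pay for the dimension with private data, or work inside the span of the public data.

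The condition $d\rho^2\ge T_0$ says that the whole perturbation is at least as long as one typical coordinate of $x$. For $\epsilon\ge1$ and $\delta\le1/(4N)$, Theorem 4.3 holds with $\sqrt\epsilon$ in place of $\epsilon$. Thus even budgets polynomial in $N$ leave the factor $\sqrt d$ in place.

Table 1: The two competing terms, up to logarithms and an additive $\rho^2$, for constant $\epsilon$, $d\rho^2\ge T_0$ and $d\ge C(N+M)$.

| Spectrum | Private term | Public term | Private examples needed when $M=0$ |
|---|---|---|---|
| $\lambda_1=1$, other $\lambda_i=1/d$ | $\rho\sqrt d/N$ | $\rho/\sqrt M$ | $\sqrt d$ |
| $\lambda_i=i^{-r}$, $r>1$ | $\rho\sqrt{d/N^{r+1}}$ | $M^{-r}$ | $d^{1/(r+1)}$ |
| $\lambda_i=e^{-i}$ | $\rho\sqrt d\,e^{-\widetilde\Theta(N)}$ | $e^{-\Theta(M)}$ | $\log d$ |

### 4.1 ROBUSTNESS AND PRIVACY TRADE-OFFS ON SPECIFIC SPECTRA

**Corollary 4.4** (Sample complexity). Treat $B,\sigma,\epsilon,\rho,\lambda_1$, a bound on $T_0$, and a target $\alpha\in[CB^2\rho^2,cB^2\lambda_1]$ as constants. Let $\delta=\epsilon^2/(4N^2)$. The least $N$ with $\mathcal R_\rho(N,0)\le\alpha$ is $\widetilde\Theta(n_*)$, where

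$$n_*=\min\{n\ge1:\ d\,T_n\le n^2\}.$$

With a sufficiently large constant $M$, a constant $N$ suffices.

**Corollary 4.5** (Polynomial decay). Let $\lambda_i=i^{-r}$ with $r>1$, $B=\sigma=1$, $0<\rho\le1$ and $d\ge C(N+M)$. For constant $\epsilon$ and $\log(1/\delta)=O(\log N)$,

$$\mathcal R_\rho(N,M)=\widetilde\Theta\Big(N^{-\frac r{r+1}}+\rho^2+\min\big\{\rho\sqrt{d/N^{r+1}},\ (M+1)^{-r}\big\}\Big).$$

Here public data are not needed to attain the nonprivate rate on unperturbed inputs. For fixed $\rho>0$ and $d\to\infty$, however, they are the only source of robustness. Reaching a small robust risk $\alpha$ requires on the order of $\alpha^{-1/r}$ public points.

For small $\epsilon$, Theorem 4.2 involves $T_{\epsilon N}$ and Theorem 4.3 involves $T_N$. For polynomial decay the former is correct.

**Theorem 4.6** (Small budgets). Let $\lambda_i=i^{-r}$ with $r>1$, $B=\sigma=1$, $d^{-1/2}\le\rho\le1$ and $d\ge C(N+M)$. If $1/N\le\epsilon\le1$ and $\delta\le\epsilon^2/d^2$, then

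$$\mathcal R_\rho(N,M)\ge c\Big(\rho^2+\min\big\{\rho\sqrt{d/(\epsilon N)^{r+1}},\ (M+1)^{-r}\big\}\Big).$$

### 4.2 A TRADE-OFF THAT HOLDS ON EVERY DATASET

Call a learner *equivariant* if applying an orthogonal map $U$ to all private and public features changes the law of its output $F$ to that of $F\circ U^\top$. Examples are DP-FTRL-$\Sigma$ and DP-SGD on a network whose first layer is fully connected with i.i.d. centered Gaussian initialization.

**Theorem 4.7.** Suppose an equivariant $(\epsilon,\delta)$-DP learner outputs $C^1$ functions $F:\mathbb R^d\to[-1,1]$ with $\|\nabla F\|\le L$, and $d>N+M$. Fix any private and public samples, with arbitrary labels. Let $(\gamma_t)_{t\in[0,\pi]}$ be a $C^1$ curve along which the norm and the inner products with the public features are constant. Then

$$\big|\mathbb EF(\gamma_\pi)-\mathbb EF(\gamma_0)\big|\le2N\delta+\frac{3\epsilon L}{\sqrt{d-N-M}}\int_0^\pi\sum_{i=1}^N\frac{|\langle\dot\gamma_t,x_i\rangle|}{D_i(t)}\,dt.$$

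Here $D_i(t)$ is the distance from $x_i$ to the span of $\gamma_t$ and all other private and public features. A term with $D_i(t)=0$ is read as $\infty$.

## 5 CONCLUSION AND FUTURE WORK

Private overparameterized regression can avoid the dimension in its excess risk, but it then pays in robustness. We determined this price for every spectrum and showed how much of it unlabeled public data remove. We have not found the sharp dependence on small $\epsilon$ for general spectra, nor optimized the logarithms. Theorem 4.7 needs no distributional assumption, so matching upper bounds for non-Gaussian features are a natural next goal.

## A ADDITIONAL ALGORITHMS

> **Algorithm 2: Filter**
> 1. For each $\ell=0,\dots,k-1$, start from $I=[n]$ and repeat:
>    - if some leverage in $I$ exceeds $1/(2q-\ell)$, delete that record;
>    - otherwise, if the largest residual in $I$ exceeds $(\ell+1)R$, delete that record;
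>    - otherwise stop and set $I_\ell=I$.
> 2. Return the least $s<k$ with $|I_s|\ge n-s$, together with $I_s$. If there is none, return $s=k$.

> **Algorithm 3: Conversion to a robust learner**
>
> **Input:** $\alpha>0$ and an $(\epsilon,\delta)$-DP learner with $\mathcal E_0\le\alpha/2$ with probability $0.9$ at sample sizes $(N/4,M/4)$.
>
> Run the learner on three disjoint quarters of both samples. Let $f_1$ be the pointwise median of the three outputs.
>
> **Option 1 (private features).** Let $n=\lfloor\epsilon N/(8k+8)\rfloor$. Draw $n(k+1)$ unused private features without replacement and form $n$ groups $(x,z_1,\dots,z_k)$. In each group put $z_j'=\sqrt{1-1/k}\,z_j$ and
> $$\widehat y=\operatorname{median}_j\ \tfrac{\sqrt k}{2}\big[f_1(z_j'+x/\sqrt k)-f_1(z_j'-x/\sqrt k)\big].$$
> Label $x$ with $f_1(x)$, clipped to the interval $\widehat y\pm100\sqrt{\alpha k}$. Run Algorithm 1 on these $n$ pairs with
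> $$\mu=T_m/m,\qquad\lambda=C\alpha/B^2+\mu+\mathsf{priv}(m),\qquad R^2=CkB^2\lambda.$$
>
> **Option 2 (public features).** Let $E$ be the span of $\lfloor c_0M\rfloor$ unused public points, for a small constant $c_0$. Minimize over $w\in E$ the mean of $(f_1(x)-\langle w,x\rangle)^2$ on the other unused public points, plus $\rho^2\|w\|^2$.
>
> **Option 3.** Output $0$.

Here $m$ is as in Theorem 4.2. If $T_m=0$, take any sufficiently small $\mu>0$. We use the option with the best bound, which is known before seeing the data. The label $\widehat y$ is a Gaussian version of self-correction for linear functions (Blum et al., 1993).

## B PROOFS

### B.1 PROOFS OF PRIVACY GUARANTEES

**Lemma B.1.** Let $J\subseteq I$ with $|I\setminus J|\le k$. Suppose all leverages in $I$ are at most $1/q$ and its largest residual is $h$. Then $(1-k/q)A_I\preceq A_J\preceq A_I$, and

$$\max_{i\in I}|\langle x_i,w_I-w_J\rangle|\le\frac{2kh}q,\qquad\|K_I(w_I-w_J)\|_{A_I^{-1}}\le\frac{2kh}{\sqrt q}.$$

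*Proof.* The first claim follows from $x_ix_i^\top\preceq A_I/q$. The normal equations give

$$K_I(w_I-w_J)=\sum_{j\in I\setminus J}x_j\big(y_j-\langle w_J,x_j\rangle\big).$$

Let $h'$ be the largest absolute coefficient in this sum. Since $K_I\succeq A_I$, we have $|x_i^\top K_I^{-1}x_j|\le1/q$ for $i,j\in I$. The two quantities in the lemma are therefore at most $kh'/q$ and $kh'/\sqrt q$. The first of these bounds gives $h'\le h+kh'/q$, so $h'\le2h$. $\square$

*Proof of Theorem 4.1.* Let $S,S'$ differ in record $i_0$, and let $s,s'$ be their scores.

**The score has sensitivity one.** By symmetry it suffices to show $s'\le s+1$, and we may assume $s\le k-2$. Let $J=I_s(S)\setminus\{i_0\}$. Deleting one record inflates leverages by at most $(1-\frac1{2q-s})^{-1}$, so leverages in $J$ are at most $1/(2q-s-1)$. By Lemma B.1, residuals in $J$ are at most $(s+1)R(1+2k/q)$.

Run the filter on $S'$ at level $s+1$, and suppose its current set contains $J$. No member of $J$ violates the leverage threshold, because adding records lowers leverages. Suppose a member of $J$ is deleted for having the largest residual $h>(s+2)R$. All current leverages are then at most $1/q$, and Lemma B.1 gives

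$$h(1-2k/q)\le(s+1)R(1+2k/q).$$

This forces $1<(2s+3)\,2k/q\le4k^2/q$, which is false. Thus $J$ survives and $s'\le s+1$.

**The test is private.** The laws of $s+Z$ and $s'+Z$ have density ratio at most $e^{1/2}$ on their common support. Each has mass at most $\mathbb P(Z\le1)\le Ce^{-k/4}$ outside it. If either score equals $k$, both runs output $0$ except with this probability, and we are done.

**The Gaussians are close.** Otherwise let $I,I'$ be the returned sets and $J=(I\cap I')\setminus\{i_0\}$. Lemma B.1 applies to $J\subseteq I$ and $J\subseteq I'$ with $h\le kR$. The output law in step 3 is $\mathcal N(w_I,R^2\Omega_I^{-1})$, where

$$\Omega_I=K_IA_I^{-1}K_I=A_I+2a\mathbf I+a^2A_I^{-1},\qquad a=n(\lambda-\mu)\ge0.$$

Hence $(1-k/q)\Omega_I\preceq\Omega_J\preceq(1-k/q)^{-1}\Omega_I$, and $\Omega_I-\Omega_J$ has rank at most $2k$. Also $\|w_I-w_J\|_{\Omega_I}\le2k^2R/\sqrt q$. The same statements hold for $I'$.

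An affine map therefore takes the two output laws to $\mathcal N(0,\mathbf I)$ and $\mathcal N(u,(\mathbf I+E)^{-1})$, with $\operatorname{rank}E\le4k$, $\|E\|\le3k/q$ and $\|u\|\le5k^2/\sqrt q$. Their log density ratio at $z$ is

$$\tfrac12z^\top Ez-u^\top(\mathbf I+E)z+\tfrac12u^\top(\mathbf I+E)u-\tfrac12\log\det(\mathbf I+E).$$

For $z\sim\mathcal N(0,\mathbf I)$, Lemma 2.4(c) and a Gaussian tail bound show that, with probability $1-2e^{-k}$, this is at most

$$C\big(k^2/q+k^{5/2}/\sqrt q+k^4/q\big)\le\tfrac12.$$

Composing with the test proves $(1,\delta)$-DP.

In Algorithm 3 each private record enters only one stage. In Option 1 it affects at most one input pair of Algorithm 1, and the sampled fraction is at most $\epsilon/2$. Lemma 2.4(a) finishes the proof. $\square$

### B.2 PROOFS OF UTILITY GUARANTEES

**Lemma B.2.** Let $y_i=\langle w^*,x_i\rangle+e_i+\zeta_i$, where the triples $(x_i,e_i,\zeta_i)$ are independent, $x_i\sim\mathcal N(0,H)$, and $\zeta_i\sim\mathcal N(0,\sigma_0^2)$ is independent of $x_i$. Suppose that with probability $0.99$,

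$$\sum_ie_i^2\le nB^2\lambda,\qquad\max_ie_i^2\le kB^2\lambda.$$

Let $m\ge1$, $n\ge Ck^6m$, $\lambda\ge\mu\ge T_m/m$ and $R^2=Ck(B^2\lambda+\sigma_0^2)$. Then with probability $0.95$, Algorithm 1 satisfies

$$\|\widehat w-w^*\|_H^2\le C\Big(B^2\lambda+\frac{\sigma_0^2kd_\lambda}n\Big),\qquad\text{and, if }\sigma_0=0,\quad\|\widehat w\|^2\le CB^2\Big(1+\frac{d\mu}{m\lambda}\Big).$$

*Proof.* Constants are chosen so that each event introduced below fails with probability at most $0.001$. Write $A=A_{[n]}$, $K=K_{[n]}$ and $\kappa=B^2\lambda+\sigma_0^2$.

**No record is deleted.** We have $d_\mu\le m+T_m/\mu\le2m$. Lemma 2.4(b) gives $A\succeq\frac n2(H+\mu\mathbf I)$, hence

$$K\succeq\tfrac n2(H+\lambda\mathbf I). \tag{B.1}$$

By Lemma 2.4(c), every leverage is at most $2(4m+3k)/n\le1/(2q)$. In particular $K_{-i}\succeq K/2$, where the subscript omits record $i$.

The ridge objective without record $i$ is nonnegative, and its value at $w^*$ exceeds its minimum by $\|w_{-i}-w^*\|_{K_{-i}}^2$. Therefore

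$$\|w_{-i}-w^*\|_{K_{-i}}^2\le\sum_j(e_j+\zeta_j)^2+n\lambda B^2\le Cn\kappa,$$

and $\|w_{-i}-w^*\|_H^2\le C\kappa$. Since $w_{-i}$ is independent of $x_i$, Gaussian tails give $(y_i-\langle w_{-i},x_i\rangle)^2\le Ck\kappa$ for all $i$. The residual in $[n]$ equals $1-x_i^\top K^{-1}x_i$ times this leave-one-out residual, so it is at most $R$. Thus $s=0$, $I=[n]$, and the test passes almost surely.

**Error decomposition.** Write $\xi=\sum_ig_ix_i+\sqrt{n\mu}\,g$ with independent standard Gaussians $g_i\in\mathbb R$ and $g\in\mathbb R^d$. Then $\widehat w-w^*=t_1+t_2+t_3$, where

$$t_1=K^{-1}\Big(\sum_ie_ix_i-n\lambda w^*\Big),\quad t_2=K^{-1}\sum_i(\zeta_i+Rg_i)x_i,\quad t_3=R\sqrt{n\mu}\,K^{-1}g.$$

We have $K=\Phi\Phi^\top$ for $\Phi=[x_1,\dots,x_n,\sqrt{n\lambda}\,\mathbf I]$, and $\Phi^\top K^{-1}\Phi\preceq\mathbf I$. Hence $\|t_1\|_K^2\le2nB^2\lambda$. With expectations restricted to the event (B.1),

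$$\mathbb E\|t_2\|_K^2\le4R^2d_\lambda,\qquad\mathbb E\|t_3\|_H^2\le R^2\,\mathbb E\operatorname{tr}(HK^{-1})\le\frac{2R^2d_\lambda}n,\qquad\mathbb E\|t_3\|^2\le\frac{R^2d\mu}{n\lambda^2}.$$

Both claims follow from Markov's inequality, (B.1), and $kd_\lambda\le2km\le n$. $\square$

*Proof of Theorem 4.2.* Take any $\alpha>2\mathcal R_0(N/4,M/4)$ and write $f^*=\langle w^*,\cdot\rangle$. With probability at least $0.972$, two of the three initial runs succeed. The median lies between their values, so $\mathcal E_0(f_1)\le\alpha$. Condition on such an $f_1$. Option 3 has risk at most $B^2\lambda_1$.

**Option 1, when $m\ge1$.** Let $\chi$ indicate $|f_1-f^*|>100\sqrt\alpha$, so that $\|\chi\|_{L^2}\le0.01$. By Lemma 2.4(d) and Markov's inequality, $\varphi(x)$ and $\varphi(-x)$ are both at most $0.1$, except with probability $2\cdot10^{-k}$.

For such $x$, each term in the median is within $100\sqrt{\alpha k}$ of $f^*(x)$ with probability at least $0.8$, independently. By Hoeffding's inequality so is $\widehat y$, except with probability $e^{-0.18k}$. The clipping interval then contains $f^*(x)$, so the label error is at most

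$$\min\big\{|f_1(x)-f^*(x)|,\ 200\sqrt{\alpha k}\big\}.$$

A union bound and Markov's inequality verify the hypothesis of Lemma B.2 with $\sigma_0=0$. By (2.1), with probability $0.95$,

$$\mathcal E_\rho(\widehat w)\le CB^2\Big(\lambda+\rho^2+\frac{\mathsf{priv}(m)^2}\lambda\Big)\le C\alpha+CB^2\Big(\rho^2+\mathsf{priv}(m)+\frac{T_m}m\Big).$$

If $d\rho^2\ge T_0$, then $T_m/m\le\mathsf{priv}(m)$.

**Option 2, when $j=cM\ge1$.** Take $c$ much smaller than $c_0$. Let $G=H+\rho^2\mathbf I$, $\Sigma=GH$ and $\gamma=\mathsf{pub}(j)^2+\rho^4$. Then $\operatorname{tr}[\Sigma(\Sigma+\gamma\mathbf I)^{-1}]\le2j$.

Multiplied by $G^{1/2}$, the points spanning $E$ are draws from $\mathcal N(0,\Sigma)$. If $P$ projects onto their span, Lemma 2.4(b) gives

$$\mathbf I-P\preceq\gamma(\widehat\Sigma+\gamma\mathbf I)^{-1}\preceq2\gamma(\Sigma+\gamma\mathbf I)^{-1}.$$

So some $\bar w\in E$ satisfies

$$\|\bar w-w^*\|_G^2=\|(\mathbf I-P)G^{1/2}w^*\|^2\le2B^2\sup_{t\ge0}\frac{\gamma(t+\rho^2)}{t(t+\rho^2)+\gamma}\le2B^2(\rho^2+\sqrt\gamma).$$

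Put $\alpha'=\alpha+B^2(\rho^2+\mathsf{pub}(j))$. By Markov's inequality, the empirical objective at $\bar w$ and the empirical mean of $(f_1-f^*)^2$ are at most $C\alpha'$. For the minimizer $\widehat w$, this bounds both $\rho^2\|\widehat w\|^2$ and the empirical mean of $\langle\widehat w-w^*,x\rangle^2$ by $C\alpha'$.

The space $E+\mathbb Rw^*$ has dimension at most $c_0M+1$. By Lemma 2.4(b), uniformly over this space, $\|w\|_H^2$ is at most twice its empirical value. Hence $\mathcal E_\rho(\widehat w)\le C\alpha'$ with probability $0.95$.

Every option succeeds with total probability above $0.9$. $\square$

### B.3 PROOFS OF LOWER BOUNDS

#### B.3.1 PROOF OF THEOREM 4.7

Let $P$ be the law of $F$, and $P_i$ its law when record $i$ is replaced by $(0,0)$. Let $Q$ be the largest measure lying below $P$ and every $e^\epsilon P_i$. Since $P-Q\le\sum_i(P-e^\epsilon P_i)_+$, the measure $P-Q$ has mass at most $N\delta$. This accounts for the term $2N\delta$.

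It remains to bound $\langle\bar g,\dot\gamma_t\rangle$ for each $t$, where $\bar g=\int\nabla F(\gamma_t)\,dQ$. We may assume every $D_i(t)$ is positive.

**Expansion in the dual basis.** Let $W$ be the span of $\gamma_t$ and all features, and $W_i$ the same span without $x_i$. Let $r_i$ be the component of $x_i$ orthogonal to $W_i$, so $\|r_i\|=D_i(t)$.

Orthogonal maps fixing $W$ pointwise preserve $P$ and every $P_i$, hence also $Q$. They therefore fix $\bar g$, which means $\bar g\in W$. The velocity $\dot\gamma_t$ is orthogonal to $\gamma_t$ and to the public features. Thus $\dot\gamma_t-\sum_i\langle\dot\gamma_t,x_i\rangle r_i/\|r_i\|^2$ is orthogonal to $W$, and

$$\langle\bar g,\dot\gamma_t\rangle=\sum_i\frac{\langle\dot\gamma_t,x_i\rangle}{D_i(t)}\int Y_i\,dQ,\qquad Y_i=\Big\langle\nabla F(\gamma_t),\frac{r_i}{\|r_i\|}\Big\rangle. \tag{B.2}$$

**Each coefficient is small.** Under $P_i$, the projection of $\nabla F(\gamma_t)$ onto $W_i^\perp$ is spherically symmetric. This space has dimension at least $D=d-N-M$. Therefore $\int Y_i\,dP_i=0$ and $\int Y_i^2\,dP_i\le L^2/D$.

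Let $h=dQ/dP_i\in[0,e^\epsilon]$. Every event $A$ satisfies

$$e^{-\epsilon}P_i(A)\le P(A)+\delta\le Q(A)+(N+1)\delta.$$

So the function $(e^{-\epsilon}-h)_+\le1$ has $P_i$-integral at most $(N+1)\delta\le\epsilon^2$. Since $|h-1|\le2\epsilon+(e^{-\epsilon}-h)_+$, we get $\|h-1\|_{L^2(P_i)}\le3\epsilon$. Consequently

$$\Big|\int Y_i\,dQ\Big|=\Big|\int Y_i(h-1)\,dP_i\Big|\le\frac{3\epsilon L}{\sqrt D}.$$

Insert this in (B.2) and integrate over $t$. $\square$

For $\epsilon\ge1$ and $\delta\le1/(4N)$, use instead the spherical bound $\int e^{sY_i}dP_i\le e^{s^2L^2/(2D)}$. The measure $Q\le e^\epsilon P_i$ has mass at least $3/4$, so Jensen's inequality gives $|\int Y_i\,dQ|\le2L\sqrt{\epsilon/D}$. This proves the variant stated after Theorem 4.3.

#### B.3.2 FROM ROBUST RISK TO A PAIR OF MIRROR POINTS

Given any predictor $f$, form

$$\min\{1,\ 4\operatorname{dist}(x,\{f\le0\})/\rho-1\}.$$

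Convolve this with a smooth radial probability density supported in the ball of radius $\rho/4$. The result $F$ takes values in $[-1,1]$ and has $\|\nabla F\|\le L:=4/\rho$. If $f$ has a constant nonzero sign within distance $\rho$ of a point, then $F$ equals that sign within distance $\rho/4$ of it.

This operation is equivariant post-processing. We may also make any learner equivariant, by applying a Haar-random orthogonal map to the features and composing the output with that map. Privacy and the guarantee in Definition 2.3 are preserved.

The next two lemmas are proved in Section B.5.

**Lemma B.3.** Let $z$ be centered Gaussian with covariance eigenvalues $s_1\ge s_2\ge\cdots$. If $W$ is a fixed subspace of dimension at most $j$, then $\mathbb E\operatorname{dist}(z,W)^{-2}\le3/\sum_{i>j+2}s_i$.

**Lemma B.4.** There is a constant $\eta>0$ with the following property. Let $\|H\|=\theta\ge\rho^2$, let $v$ be a top unit eigenvector, and set $w^*=Bv$ and $G=H+\rho^2\mathbf I$. Let $b\ne0$ be a function of the public sample with $\theta\,\mathbb E\|b-v\|_{G^{-1}}^2\le\eta$. For a fresh $x$, put $x'=x-2\langle\hat b,x\rangle\hat b$, where $\hat b=b/\|b\|$. If $\mathcal E_\rho(f)\le\eta B^2\theta$ with probability at least $0.9$, then

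$$\mathbb E\big[\operatorname{sgn}\langle v,x\rangle\,\big(F(x)-F(x')\big)\big]\ge1. \tag{B.3}$$

We will choose $b$ orthogonal to the public features. Using only $x$ and the public sample, pick a unit vector $v'$ orthogonal to these features, to $b$ and to $x$. The half circle

$$\gamma_t=x+\langle\hat b,x\rangle\big((\cos t-1)\hat b+(\sin t)v'\big) \tag{B.4}$$

joins $x$ to $x'$ and meets the conditions of Theorem 4.7. It is independent of the private sample, and $\mathbb E\|\dot\gamma_t\|\le\sqrt\theta$.

#### B.3.3 PROOF OF THEOREM 4.3

Since $\mathcal R_\rho\ge\mathcal R_0$, only the second term needs proof. We allow labeled public data throughout. For $\theta\le\lambda_1$, consider the instance

$$H=\operatorname{diag}(h_i),\qquad h_i=\min\{\lambda_i,\theta\},\qquad w^*=Bv,$$

where $v$ is the first coordinate vector.

**The term $\rho^2$.** Take $\theta=\min\{\lambda_1,\rho^2\}$. If $|\langle v,x\rangle|\le\sqrt\theta$, then $x$ and its reflection across $v^\perp$ can both be moved to their midpoint. Their two losses sum to at least $2B^2\langle v,x\rangle^2$. Hence every $f$ satisfies

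$$\mathcal E_\rho(f)\ge cB^2\min\{\lambda_1,\rho^2\}. \tag{B.5}$$

**A sufficient condition.** Let $\rho^2\le\theta\le\lambda_1$, $d\ge2(N+M)+3$ and $s_i=h_i(h_i+\rho^2)$. We claim that $\mathcal R_\rho\ge\eta B^2\theta$ whenever

$$\text{(a)}\ \ \sum_{i>M+2}s_i\ge\frac{3Ms_1}\eta,\qquad\qquad\text{(b)}\ \ \epsilon N\theta\le c\rho\Big(d\sum_{i>N+M+2}h_i\Big)^{1/2}.$$

Let $Z$ have as columns the public features multiplied by $G^{1/2}$, and let $P$ project onto its range. Put

$$b=G^{1/2}(\mathbf I-P)v/\sqrt{\theta+\rho^2}.$$

This vector is orthogonal to the public features and almost surely nonzero. Moreover, $\theta\|b-v\|_{G^{-1}}^2\le\|Pv\|^2$.

Let $\omega=Z^\top v$, and let $Z_-$ be $Z$ without its first row. These are independent, and

$$\|Pv\|^2=\omega^\top(Z^\top Z)^{-1}\omega\le\omega^\top(Z_-^\top Z_-)^{-1}\omega.$$

Each diagonal entry of $(Z_-^\top Z_-)^{-1}$ is the inverse squared distance from one column to the span of the others. Lemma B.3 and (a) give $\mathbb E\|Pv\|^2\le3Ms_1/\sum_{i>M+2}s_i\le\eta$.

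If $\mathcal R_\rho<\eta B^2\theta$, some equivariant private learner therefore satisfies (B.3). Apply Theorem 4.7 to the curve (B.4). Cauchy–Schwarz over $x_i$ and Lemma B.3 give

$$\mathbb E\frac{|\langle\dot\gamma_t,x_i\rangle|}{D_i(t)}\le\theta\Big(3\Big/\sum_{l>N+M+2}h_l\Big)^{1/2}.$$

It follows that

$$1\le\frac12+\frac{C\epsilon N\theta}{\rho\,\big(d\sum_{l>N+M+2}h_l\big)^{1/2}},$$

which contradicts (b). The argument also covers $N=0$, where (b) is automatic.

**Choosing $\theta$.** Fix an integer $C_1\ge6/\eta+3$. Condition (a) holds in each of three cases:

- $M=0$.
- $\theta\le\lambda_{C_1M}$. The sum is then at least $(C_1-3)Ms_1$.
- $\lambda_{C_1M}<\theta\le\mathsf{pub}(C_1M)$. The sum is then at least $C_1M\theta^2\ge C_1Ms_1/2$.

Now set

$$\theta=\min\{\lambda_1,\ c\,\epsilon^{-1}\mathsf{priv}(2C_1N),\ \mathsf{pub}(2C_1M)\}.$$

If $\theta<\rho^2$, then (B.5) proves the theorem. Otherwise $\theta>0$, which forces $d>2C_1\max\{N,M\}$.

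If $M>N$, then $\theta\le\mathsf{pub}(C_1(N+M))$. If $M\le N$ and $\theta\le\lambda_{2C_1N}$, then $\theta\le\lambda_{C_1(N+M)}$. In both cases we declare all $N+M$ records public, which can only help the learner, and apply the claim with no private records.

In the remaining case, $M\le N$ and $\theta>\lambda_{2C_1N}$. Condition (a) holds because $\theta\le\mathsf{pub}(C_1M)$. Condition (b) holds because $\sum_{i>N+M+2}h_i\ge T_{2C_1N}$.

Thus $\mathcal R_\rho\ge\eta B^2\theta$. Combining this with (B.5) completes the proof. $\square$

#### B.3.4 PROOF OF THEOREM 4.6

We show that the gradient must be noisy in eigendirections of index about $\epsilon N$. We then show that this noise cannot decay at larger indices.

**The instance.** Put $n=\epsilon N$, $p=C_1(M+1)$ and $m=\max\{\lceil n\rceil,p\}$. For a small $\tau=\tau(r)$, let

$$\theta=\tau\min\big\{\rho\sqrt{d/n^{r+1}},\ (M+1)^{-r}\big\}.$$

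Constants $C$ below do not depend on $\tau$. By (B.5) we may assume $\theta\ge\rho^2$. Let $J$ be maximal with $2^{J+1}m\le d$, and define a diagonal $H$ as follows:

- The first $p$ coordinates span $V$ and have variance $\theta$.
- For $0\le j\le J$, the coordinates in $(2^jm,2^{j+1}m]$ span $V_j$ and have variance $\theta_j=\tau(2^{j+1}m)^{-r}$.
- All other coordinates have variance $\tau d^{-r}$.

Since $\rho\sqrt d\ge1$, we have $\theta\ge\theta_0$, so $\|H\|=\theta$. Assumption 2.1 holds for $\tau\le C_1^{-r}$, with $w^*=v$ the first coordinate vector.

Let $b$ be the projection of $v$ onto the subspace of $V$ orthogonal to the public features. By symmetry $\mathbb E\|b-v\|^2=M/p\le\eta$, so Lemma B.4 applies. Suppose $\mathcal R_\rho<\eta\theta$, so that (B.3) holds. Choose $v'\in V$ in (B.4), which makes $\dot\gamma_t\in V$.

Fix $x$, $t$ and the public sample, and put $g=\nabla F(\gamma_t)$. Call a vector *free* if it is orthogonal to $\gamma_t$ and the public features. Let $\Pi_j$ project onto the free vectors of $V_j$. Its rank $m_j$ is at least $2^{j-1}m$. Define $\nu_j^2=\mathbb E\|\Pi_jg\|^2/m_j$, with the expectation over the private sample and the learner.

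**A rotation identity.** Let $a,a'$ be free orthonormal eigenvectors with eigenvalues $\vartheta,\vartheta'$, and suppose $a'\perp w^*$. By equivariance, rotating all private features in their plane rotates the law of $g$. Differentiating the Gaussian density of the rotated sample at angle zero gives, for any polynomial $\phi$,

$$\mathbb E\big\langle\nabla\phi(g),\langle a,g\rangle a'-\langle a',g\rangle a\big\rangle=\sum_i\mathbb E\Big[\phi(g)\langle a',x_i\rangle\Big(\big(\tfrac1{\vartheta'}-\tfrac1\vartheta\big)\langle a,x_i\rangle+\langle w^*,a\rangle\zeta_i\Big)\Big]. \tag{B.6}$$

Differentiation under the integral is valid because $g$ is bounded.

**Decoupling.** Let $Y$ be a function of $g$ and record $i$. Write $\mathbb E'$ for the expectation when $g$ is computed with an independent copy in place of that record. The two joint laws are $(\epsilon,\delta)$-close, and their densities satisfy

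$$|\pi-\pi'|\le2\epsilon\pi'+(\pi-e^\epsilon\pi')_++(e^{-\epsilon}\pi'-\pi)_+.$$

The last two terms have mass at most $\delta$ and lie below $\pi$ and $\pi'$, respectively. If $\mathbb E'Y=0$, Cauchy–Schwarz gives

$$|\mathbb EY|\le2\epsilon\,\mathbb E'|Y|+\sqrt\delta\Big(\sqrt{\mathbb EY^2}+\sqrt{\mathbb E'Y^2}\Big). \tag{B.7}$$

**From one block to the next.** Use $\phi=\langle a,g\rangle\langle a',g\rangle$ in (B.6), and sum over orthonormal bases of the ranges of $\Pi_j$ and $\Pi_{j+1}$:

$$m_jm_{j+1}(\nu_j^2-\nu_{j+1}^2)=\big(\theta_{j+1}^{-1}-\theta_j^{-1}\big)\sum_i\mathbb EY_i,\qquad Y_i=\langle\Pi_jg,x_i\rangle\langle\Pi_{j+1}g,x_i\rangle.$$

Put $\beta_j^2=\theta_j\theta_{j+1}m_jm_{j+1}$. Then $\mathbb E'Y_i=0$ and $\mathbb E'|Y_i|\le\beta_j\nu_j\nu_{j+1}$. Both second moments are at most $\beta_j^2L^4$. By (B.7), $\sqrt\delta\le\epsilon/d$ and $n\le m$,

$$\nu_j^2-\nu_{j+1}^2\le C2^{-j}\big(\nu_j\nu_{j+1}+L^2/d\big).$$

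Solving this quadratic inequality gives

$$\nu_j\le(1+C2^{-j})\nu_{j+1}+C2^{-j/2}L/\sqrt d.$$

Also $\nu_J\le L\sqrt{8/d}$, because $m_J\ge d/8$. The product and the series over $j$ converge, so $\nu_0\le CL/\sqrt d$.

**From the signal to the first block.** Let $a\in V$ be a free unit vector. Use $\phi=\langle a',g\rangle$ in (B.6), and sum over a basis of the range of $\Pi_0$:

$$m_0\,\mathbb E\langle a,g\rangle=\sum_i\mathbb E\big[\langle\Pi_0g,x_i\rangle\,\omega_i\big],\qquad\omega_i=(\theta_0^{-1}-\theta^{-1})\langle a,x_i\rangle+\langle w^*,a\rangle\zeta_i.$$

Here $\omega_i$ is independent of $\Pi_0x_i$, and $\mathbb E\omega_i^2\le2\theta/\theta_0^2$. By (B.7), each summand has absolute value at most $C\sqrt{m_0\theta/\theta_0}\,(\epsilon\nu_0+\sqrt\delta L)$. Thus

$$|\mathbb E\langle a,g\rangle|\le CnL\sqrt{\theta/(m\theta_0d)}.$$

The velocity $\dot\gamma_t$ is a free vector of $V$. Integrating along (B.4) and using (B.3),

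$$1\le\frac{C\theta\,n\,m^{(r-1)/2}}{\sqrt\tau\,\rho\sqrt d}\le C\sqrt\tau.$$

The last step uses the first entry in the minimum defining $\theta$ when $m=\lceil n\rceil$. When $m=p$, it uses the second entry and $\rho\sqrt d\ge1$. For small $\tau$ this is a contradiction. Hence $\mathcal R_\rho\ge\eta\theta$, and (B.5) supplies the term $\rho^2$. $\square$

### B.4 PROOFS FOR COROLLARIES

Run Algorithm 1 with the true labels on $\lfloor\epsilon N/2\rfloor$ random records. For $m\ge1$ as in Theorem 4.2, Lemmas 2.4(a) and B.2 give

$$\mathcal R_0(N,M)\le C\inf_{\lambda>T_m/m}\Big(B^2\lambda+\frac{\sigma^2kd_\lambda}{\epsilon N}\Big). \tag{B.8}$$

*Proof of Corollary 4.4.* If $\mathcal R_\rho(N,0)\le\alpha$, Theorem 4.3 gives $d\,T_{CN}=O(N^2)$. Since $T_n$ is nonincreasing, $n_*=O(N)$.

Conversely, $d_\lambda\le T_0/\lambda$, so (B.8) is $\widetilde O(N^{-1/2})$ uniformly in $d$. If $m\ge an_*$ with $a\ge1$, then $\mathsf{priv}(m)\le\rho/a$ and $T_m/m\le T_0/a$. Take $a$ to be a large constant and apply Theorem 4.2. The last claim follows from $\mathsf{pub}(j)^2\le T_0(\lambda_1+\rho^2)/j$. $\square$

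*Proof of Corollary 4.5.* For $1\le j\le d/2$, we have $T_j=\Theta(j^{1-r})$ and $\rho^2+\mathsf{pub}(j)=\Theta(\rho^2+j^{-r})$. Also $d_\lambda\le C\lambda^{-1/r}$, so (B.8) gives $\mathcal R_0=\widetilde O(N^{-r/(r+1)})$.

The matching bound on $\mathcal R_0$ is classical. Let $H$ be known, with $j=\lceil N^{1/(r+1)}\rceil$ eigenvalues equal to $j^{-r}$, so that unlabeled data carry no information. In this eigenspace, take $2^j$ vectors of norm at most $c$ at mutual distance at least $c/2$. The KL divergences between the resulting samples are at most $2c^2Nj^{-r}\le2c^2j$. Fano's inequality gives $\mathcal R_0=\Omega(j^{-r})$.

Substitute these estimates into Theorems 4.2 and 4.3. $\square$

### B.5 PROOFS OF ADDITIONAL LEMMAS

*Proof of Lemma B.3.* The squared distance has the law of $\sum_ia_ig_i^2$, with independent standard Gaussians $g_i$ and nonincreasing $a_i$. By interlacing, $a_i\ge s_{i+j}$. Grouping terms in threes bounds this sum below by $\sum_la_{3l}X_l$, where $X_l\sim\chi_3^2$. Since $\mathbb E[1/X_l]=1$, convexity of $1/t$ bounds the expected inverse by $1/\sum_la_{3l}$. Finally, $3\sum_la_{3l}\ge\sum_{i\ge3}a_i\ge\sum_{i>j+2}s_i$. $\square$

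*Proof of Lemma B.4.* Put $\kappa=\eta^{1/4}$. Except with probability $\sqrt\eta$, we have $\sqrt\theta\,\|b-v\|_{G^{-1}}\le\kappa$. Condition on such a public sample. Since $G\preceq2\theta\mathbf I$, we have $\|b-v\|\le\sqrt2\kappa$. Together with $\sqrt\theta\,\|v\|_{G^{-1}}\le1$, this gives

$$\sqrt\theta\,\|\hat b-v\|_{G^{-1}}\le C\kappa,\qquad\|\hat b-v\|_H\le C\kappa\sqrt\theta.$$

Write $x'=Ox+\Delta x$, where $O=\mathbf I-2vv^\top$ and $\Delta=2(v-\hat b)v^\top+2\hat b(v-\hat b)^\top$. The bounds above imply $\|G^{-1/2}\Delta H^{1/2}\|_F\le C\kappa$.

Let $x=H^{1/2}z$ with $z$ standard Gaussian, and define

$$x''=Ox+HG^{-1}\Delta x=H^{1/2}(O+E)z,\qquad E=H^{1/2}G^{-1}\Delta H^{1/2}.$$

Then $\|E\|_F\le C\kappa$, and $x''$ has three properties.

1. Its law is within total variation $C\kappa$ of $\mathcal N(0,H)$. This follows from the Gaussian KL formula and Pinsker's inequality.
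2. Since $\langle v,x''\rangle=\sqrt\theta\,(-\langle v,z\rangle+\langle v,Ez\rangle)$, its sign is opposite to that of $\langle v,x\rangle$, except with probability $C\kappa$.
3. Since $x'-x''=\rho^2G^{-1}\Delta x$, we have $\mathbb E\|x'-x''\|^2\le C\kappa^2\rho^2$. Hence $\|x'-x''\|\le\rho/4$, except with probability $C\kappa^2$.

Call a point $u$ *bad* unless $f$ has the sign of $\langle v,u\rangle$ throughout the ball of radius $\rho$ around $u$. A bad point has robust loss at least $B^2\langle v,u\rangle^2$. Suppose $\mathcal E_\rho(f)\le\eta B^2\theta$. Splitting at $|\langle v,u\rangle|=\eta^{1/3}\sqrt\theta$ shows that bad points have Gaussian measure at most $2\eta^{1/3}$.

Given the public sample, $(x,x'')$ is independent of $f$. So with total probability at least $0.9-C\eta^{1/4}\ge0.75$, neither point is bad and the events in 2 and 3 hold. On this event, $F(x)=\operatorname{sgn}\langle v,x\rangle=-F(x')$. The integrand in (B.3) equals $2$ there and is at least $-2$ elsewhere, so its expectation is at least $1$. $\square$
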